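# Exact Thresholds and a Computational Barrier for Estimating Structured Transition Matrices in High-dimensional Vector Autoregressive Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many observations of a $d$-dimensional Gaussian vector autoregression (VAR) projected gradient descent (PGD) needs under a convex constraint. When each equation has its own constraint, we prove a sharp phase transition for every convex constraint and locate it at an explicit functional of the descent cone and the spectral density. The dimension may be almost exponential in the sample size $n$. The threshold can be above or below that of independent samples with the same covariance, by an arbitrary factor. When the constraint couples the equations, a computational barrier appears. For descent cones of Gaussian width $w$ and $w^2\lesssim n\le d$, the error $w/\sqrt n$ is statistically attainable. However, every algorithm using at most $e^{cw^2}$ projections has worst-case error at least of order $w\sqrt d/n$, and PGD attains this order. In particular, the width guarantee stated by Lv, Cui and Liu fails when $n\ll d$, and no efficient projection-based method can restore it.

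## 1 Introduction

VAR models are used to infer networks from economic, financial and biological time series. The series is usually short relative to the number of coefficients, so the transition matrix is estimated under a convex constraint that encodes its structure. The basic question is how long the series must be.

For independent Gaussian measurements the answer is known exactly. Recovery changes from failure to success at the statistical dimension of the descent cone [5, 7, 9], and PGD converges linearly above that point [6].

For time series, Basu and Michailidis [2] and Melnyk and Banerjee [3] bound the error through the extreme eigenvalues of the spectral density. Lv, Cui and Liu [1] state that PGD converges linearly to error $O(w/\sqrt n)$ once $n\gtrsim w^2$. They regard this as sharp up to constants because it matches the independent case. Tyagi and Efimov [4] could not verify one step of that proof, and obtain a bound with an additional term. Exact results for dependent designs require a special covariance structure [10, 11], or concern ridge regression on independent AR(1) series [12].

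We first locate the phase transition of a general VAR when each equation is constrained separately (Theorem 1). It depends on the whole spectral density and need not match the independent case.

We then turn to arbitrary convex constraints on the whole matrix, which is the setting of [1]. There the Gaussian width controls what is statistically possible, but not what can be computed from projections (Theorem 2).

## 2 Problem formulation

We observe $x_0,\dots,x_n\in\mathbb R^d$ from the stationary process
$$x_{t+1}=\Gamma_\star^Tx_t+e_{t+1},\qquad e_t\overset{iid}\sim N(0,\Sigma_e).\tag1$$
Let $X$, $Y$ and $E$ have rows $x_{t-1}^T$, $x_t^T$ and $e_t^T$ for $1\le t\le n$. Given a closed convex set $\mathcal K\ni\Gamma_\star$, we consider
$$\min_{\Gamma\in\mathcal K}L(\Gamma),\qquad L(\Gamma)=\|Y-X\Gamma\|_F^2/(2n).\tag2$$
PGD starts from $\Gamma_0\in\mathcal K$ and, with $\mathcal P_{\mathcal K}$ the Euclidean projection, iterates
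$$\Gamma_{k+1}=\mathcal P_{\mathcal K}(\Gamma_k-\alpha\nabla L(\Gamma_k)).\tag3$$

We normalize the spectral density as $f(\theta)=\sum_l\mathbb E[x_tx_{t+l}^T]e^{-il\theta}$, and write $\oint$ for the average over $\theta\in[-\pi,\pi]$.

**Assumption 1** (Stability). The spectral radius of $\Gamma_\star$ is less than one.

**Assumption 2** (Boundedness). For all $\theta$, $0\prec\kappa_{\min}I\preceq f(\theta)\preceq\kappa_{\max}I$.

Put $\kappa=\kappa_{\max}/\kappa_{\min}$. The covariance $\Upsilon$ of the entries of $X$ has its spectrum in $[\kappa_{\min},\kappa_{\max}]$ by [2, Proposition 2.3].

Throughout, $\mathbb B$ and $\mathbb S$ are the Euclidean unit ball and sphere, $\|\cdot\|$ is the Euclidean or spectral norm, and $c,C$ are positive absolute constants. For standard Gaussian $g$, the Gaussian width is $\omega(T)=\mathbb E\sup_{v\in T}\langle g,v\rangle$, and the statistical dimension is $\delta(\mathcal C)=\mathbb E\|\mathcal P_{\mathcal C}g\|^2$.

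## 3 Equation-wise constraints: the exact phase transition

Suppose that $\mathcal K=\mathcal K_1\times\dots\times\mathcal K_d$ constrains each column separately. Then (3) acts column by column. Fix a column $\gamma_\star$ of $\Gamma_\star$, with constraint $\mathcal K_i$, and let $e$ be the corresponding column of $E$.

For a closed convex cone $\mathcal C\subset\mathbb R^d$, $\Sigma\succeq0$ and $\Lambda\succ0$, let
$$D(\Sigma,\Lambda)=\mathbb E\max_{v\in\mathcal C}\{2\langle g,v\rangle-v^T\Lambda v\},\qquad g\sim N(0,\Sigma).\tag4$$

**Definition 1** (Spectral statistical dimension). With $p\ge0$, $p\not\equiv0$ and $r>0$ ranging over even continuous functions, set
$$\delta(\mathcal C,f)=\inf_p\sup_r\frac{D\left(\oint pf,\ \oint rf\right)}{\oint p/r}.\tag5$$

**Theorem 1.** *Let Assumptions 1 and 2 hold. Let $\mathcal C_0\subset\mathbb R^d$ be a nonzero convex cone with closure $\mathcal C$, let $\delta=\delta(\mathcal C,f)$, and let $\beta\ge0$. Suppose that*
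$$|\sqrt n-\sqrt\delta|\ge C\kappa^3\left\{[(n+\delta)\log(n+d)]^{1/4}+\beta\right\}.\tag6$$
*Then the following holds with probability at least $1-Ce^{-\beta^2}$.*

*(i) If $n>\delta$, then*
$$\sigma:=\min_{v\in\mathcal C\cap\mathbb S}\|Xv\|\ge\frac{\sqrt{\kappa_{\min}}}{4\kappa}(\sqrt n-\sqrt\delta).\tag7$$
*For $\mathcal C_0=\operatorname{cone}(\mathcal K_i-\gamma_\star)$, PGD with $\alpha=n/\|X\|^2$ then satisfies*
$$\|\gamma_k-\gamma_\star\|\le\Big(1-\frac{\sigma^2}{\|X\|^2}\Big)^k\|\gamma_0-\gamma_\star\|+\frac{\|\mathcal P_{\mathcal C}(X^Te)\|}{\sigma^2}.\tag8$$

*(ii) If $n<\delta$, then $Xv=0$ for some nonzero $v\in\mathcal C_0$.*

**Remark 1** (Sharpness). For fixed $\kappa$ and $\log d=o(\delta)$, the transition occurs at $n=(1+o(1))\delta$. Below it, some feasible $\gamma\ne\gamma_\star$ has $X\gamma=X\gamma_\star$, so even noiseless responses would not determine $\gamma_\star$.

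For the whole matrix the threshold is the largest of the $d$ column thresholds. The same is true for uniqueness under a single entrywise $\ell_1$ constraint of radius $\|\Gamma_\star\|_1$. Indeed, any feasible $\Gamma\ne\Gamma_\star$ differs from $\Gamma_\star$ in a column whose $\ell_1$ norm has not increased.

If $f\equiv\Sigma$, then (5) equals $\delta(\Sigma^{1/2}\mathcal C)$, the threshold of [5]. Dependence changes it even when the marginal covariance is the identity.

**Corollary 1.** *Let $\mathcal C$ be the $\ell_1$ descent cone at any $s$-sparse vector. Let the coordinates of $x_t$ be independent unit-variance AR(1) series, with coefficient $a$ on the support and $b$ off it. For fixed $a,b\in(-1,1)$ and $d/s\to\infty$,*
$$\delta(\mathcal C,f)=(1+o(1))\,\frac{1-b^2}{1+b^2-2ab}\cdot2s\log(d/s).\tag9$$

**Remark 2** (Effect of dependence). Independent samples give $2s\log(d/s)$. The prefactor in (9) tends to $0$ when $a=0$ and $b\to1$, and to $(1+b)/(1-b)$ when $a\to1$. Dependence can therefore help or hurt by any factor.

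**Remark 3** (Related work). The comparison theorem of [11] assumes that $\Upsilon$ is a sum of $M$ Kronecker products of positive semidefinite matrices, and loses a factor $2^M$. This forces symmetric autocovariances, which a general VAR does not have.

Our proof combines Gordon's inequality and convex duality [7–9] with an interpolation in the spirit of Guerra and Mourrat [13, 14]. We also use a Hilbert-space lifting, as Celentano et al. [15] do for independent entries. We do not claim that the window (6) is optimal.

## 4 Coupled constraints: a computational barrier

Now let $\mathcal K\subset\mathbb R^{d\times d}$ be any closed convex set, and let $\mathcal C$ be the closure of $\operatorname{cone}(\mathcal K-\Gamma_\star)$. To isolate the phenomenon we take $\Sigma_e=I$. Let $\mathfrak F(w)$ be the class of pairs $(\mathcal K,\Gamma_\star)$ with
$$\Gamma_\star\in\mathcal K,\qquad\|\Gamma_\star\|\le1/2,\qquad\omega(\mathcal C\cap\mathbb S)\le w.$$
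Assumptions 1 and 2 then hold with $\kappa_{\min}=4/9$ and $\kappa_{\max}=4$.

**Definition 2** (Projection algorithm). A $q$-projection algorithm sees the trajectory and may use randomness and unlimited computation. It accesses $\mathcal K$ only through at most $q$ adaptive evaluations of $\mathcal P_{\mathcal K}$.

**Theorem 2.** *Let $w\ge C$ and $Cw^2\le n\le d$. Each bound below holds with probability at least $0.9$.*

*(i) There is an estimator, depending on $\mathcal K$ and $w$, such that for every pair in $\mathfrak F(w)$,*
$$\|\hat\Gamma-\Gamma_\star\|_F\le Cw/\sqrt n.$$

*(ii) For every $q$-projection algorithm with $q\le e^{cw^2}$, there is a pair in $\mathfrak F(w)$ on which*
$$\|\hat\Gamma-\Gamma_\star\|_F\ge cw\sqrt d/n.$$
*One can take $\mathcal K=\{\Gamma:\mathcal R(\Gamma)\le\mathcal R(\Gamma_\star)\}$ for a norm $\mathcal R$.*

*(iii) For every pair in $\mathfrak F(w)$, PGD with $\alpha=1/4$ satisfies, for all $k$,*
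$$\|\Gamma_k-\Gamma_\star\|_F\le(11/12)^k\|\Gamma_0-\Gamma_\star\|_F+Cw\sqrt d/n.$$

**Remark 4** (Size of the gap). Take $w=\log d$. Constant accuracy is statistically possible from $O(\log^2d)$ observations. With polynomially many projections it requires order $\sqrt d\log d$.

This is a worst-case statement about black-box access, and asserts no hardness for a particular explicit norm such as $\ell_1$. Hiding a random vertex from an oracle is a classical device [16]. Here the vertex must stay hidden even though the data are correlated with it.

**Remark 5** (Comparison with [1]). In the hard instances, the error in (ii) is at least $\|\Gamma_\star\|_F/4$. When $d/n$ is large, Theorem 1 of [1] would beat this after a bounded number of PGD steps from zero. That theorem is therefore false as stated. Its proof uses the inequality $\gamma_1\le\gamma_2^2$ between Talagrand's functionals, which is the step questioned in [4]. For $n\ge d$, the proof of (iii) does give the rate $w/\sqrt n$.

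## A Proof of main theorems

### A.1 Proof of Theorem 1

Rescale so that $\kappa_{\max}=1$. Put $\tau^2=\kappa_{\min}=1/\kappa$ and $\ell=\log(n+d)$. Define the adjoint maps
$$\mathcal S(Q)=\mathbb E[XQX^T],\qquad\mathcal T(P)=\mathbb E[X^TPX].$$
For $Q\succeq0$ we have $\tau^2(\operatorname{tr}Q)I\preceq\mathcal S(Q)\preceq(\operatorname{tr}Q)I$, and likewise for $\mathcal T$. The finite-sample form of (5) is
$$\delta_n=n\inf_{P\succeq0,\,P\ne0}\ \sup_{R\succ0}\frac{D(\mathcal T(P),\mathcal T(R))}{\operatorname{tr}(PR^{-1})},\tag{10}$$
where $P$ and $R$ are $n\times n$.

The function $D$ is nondecreasing and homogeneous of degree $1$ in $\Sigma$. It is nonincreasing and homogeneous of degree $-1$ in $\Lambda$. Also $D(I,I)=\delta(\mathcal C)$ and $\inf_R\operatorname{tr}R\,\operatorname{tr}(PR^{-1})=(\operatorname{tr}P^{1/2})^2$. Hence
$$\sup_R\frac{D(\mathcal T(P),\mathcal T(R))}{\operatorname{tr}(PR^{-1})}\in[\kappa^{-1},\kappa]\cdot\frac{\delta(\mathcal C)\operatorname{tr}P}{(\operatorname{tr}P^{1/2})^2},\qquad\frac{\delta(\mathcal C)}\kappa\le\delta_n\le\kappa\delta(\mathcal C).\tag{11}$$

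**Lemma 1.** *We have $(1+\epsilon_n)^{-1}\le\delta_n/\delta\le1+\epsilon_n$, where $\epsilon_n=\min\{\kappa-1,\ C\kappa^2\log(n+1)/n\}$.*

Letting $n\to\infty$ in (11) gives $\delta(\mathcal C)\le\kappa\delta$.

For a law $\mu$, write $Q_\mu=\int vv^Td\mu$. Let $\mathfrak P(\mathcal C)$ be the set of laws on $\mathcal C$ with $\operatorname{tr}Q_\mu\le1$. Let $W(\mu,\Sigma)$ be the maximum of $\mathbb E\langle g,v\rangle$ over couplings of $g\sim N(0,\Sigma)$ and $v\sim\mu$. It is nondecreasing in $\Sigma$, and
$$W(\mu,\Sigma)\le F(\Sigma,Q_\mu),\quad F(\Sigma,P):=\inf_{R\succ0}\tfrac12\operatorname{tr}(R\Sigma+PR^{-1})=\operatorname{tr}(\Sigma^{1/2}P\Sigma^{1/2})^{1/2}.\tag{12}$$
Equality holds when $\mu$ is centered Gaussian [17].

For a centered Gaussian $n\times d$ matrix $Z$, define $\Upsilon_Z$, $\mathcal S_Z$ and $\mathcal T_Z$ as for $X$. Let $\Upsilon_Z^\sharp$ be the matrix whose $((t,i),(s,j))$ entry is $\mathbb EZ_{si}Z_{tj}$.

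**Lemma 2.** *Suppose $\|\Upsilon_Z\|,\|\Upsilon_Z^\sharp\|\le1$ and $0<\tau\le1$. Let $\mathcal C\subset\mathbb R^d$ and $\mathcal C'\subset\mathbb R^n$ be closed convex cones. Put $V=\mathcal C\cap\mathbb B$ and $U=\mathcal C'\cap\mathbb B$, and let $w\ge\max\{1,\omega(U)+\omega(V)\}$. For standard Gaussian $g,h$, with $g,h,Z$ independent, set*
$$m=\min_{v\in V}\max_{u\in U}\{\langle u,Zv\rangle+\tau\langle g,v\rangle+\tau\langle h,u\rangle\},\tag{13}$$
$$\Psi(\mu,\nu)=W(\nu,\tau^2I+\mathcal S_Z(Q_\mu))-W(\mu,\tau^2I+\mathcal T_Z(Q_\nu)).\tag{14}$$
*Then $\Psi$ has a saddle point on $\mathfrak P(\mathcal C)\times\mathfrak P(\mathcal C')$, with $\mu$ minimizing. Its value $\Psi_\star$ satisfies*
$$|\mathbb Em-\Psi_\star|\le C(w\sqrt\ell/\tau)^{1/2}.$$

Write $X=Z+\tau G$, where $G$ is standard Gaussian and independent of $Z$, and $\Upsilon_Z=\Upsilon-\tau^2I$. By stationarity, $\Upsilon_Z^\sharp$ is the covariance of $Z$ with its rows reversed. Lemma 2 therefore applies with $\mathcal C'=\mathbb R^n$ and $w=\sqrt n+\sqrt{\kappa\delta}$.

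**Lemma 3.** *For these choices, $\Psi_\star\ge\tau(\sqrt n-\sqrt{\delta_n})/\kappa$ if $n>\delta_n$. The reverse inequality holds if $n<\delta_n$.*

Let $\Delta=|\sqrt n-\sqrt\delta|$. Since $\epsilon_n\sqrt n\le C\kappa^2$ and $1+\epsilon_n\le\kappa$, Lemma 1 and (6) give
$$\sqrt n-\sqrt{\delta_n}\ge\Delta/2\ \text{ if }n>\delta,\qquad\sqrt{\delta_n}-\sqrt n\ge\Delta/(2\sqrt\kappa)\ \text{ if }n<\delta.$$
The error in Lemma 2 is at most $C\sqrt\kappa[(n+\delta)\ell]^{1/4}$. Moreover $m$ is a $\sqrt3$-Lipschitz function of a standard Gaussian vector. So, with probability at least $1-e^{-\beta^2}$,
$$m>\Delta/(4\kappa^{3/2})\ \text{ if }n>\delta,\qquad m<-\Delta/(4\kappa^2)\ \text{ if }n<\delta.\tag{15}$$

We use Gordon's inequality in the form of [8, Theorem 3]. For compact index sets, continuous $\psi$ and real $y$,
$$\Pr\{\min_v\max_u[\langle u,Gv\rangle+\psi(v,u)]<y\}\le2\Pr\{\min_v\max_u[\|u\|\langle g,v\rangle+\|v\|\langle h,u\rangle+\psi(v,u)]\le y\}.$$

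*Part (i).* Apply this conditionally on $Z$, with $v\in\mathcal C\cap\mathbb S$ and $u\in\mathbb S$. The auxiliary problem has value at least $m$, so (15) gives (7).

The variational inequality for projections gives, as in [1, 6],
$$\|\mathcal P_{\mathcal K_i}(y)-\gamma_\star\|\le\sup_{v\in\mathcal C\cap\mathbb B}\langle v,y-\gamma_\star\rangle.\tag{16}$$
The matrix $N=I-X^TX/\|X\|^2$ is positive semidefinite. By Cauchy–Schwarz, $\langle v,Nv'\rangle\le1-\sigma^2/\|X\|^2$ for $v,v'\in\mathcal C\cap\mathbb S$. Hence
$$\|\gamma_{k+1}-\gamma_\star\|\le\Big(1-\frac{\sigma^2}{\|X\|^2}\Big)\|\gamma_k-\gamma_\star\|+\frac{\|\mathcal P_{\mathcal C}(X^Te)\|}{\|X\|^2}.$$
Iterating proves (8).

*Part (ii).* Border $X$ with one extra row and one extra column of independent $N(0,\tau^2)$ entries, and call the result $\tilde X$. Let
$$\tilde m=\min_{\tilde u\in\mathbb S}\ \max_{\tilde v\in(\mathcal C\times\mathbb R_+)\cap\mathbb S}-\langle\tilde u,\tilde X\tilde v\rangle.$$
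Deleting the last coordinate maps these index sets onto $U$ and $V$. Also, the minimum and maximum in (13) commute. Gordon's auxiliary problem for $\tilde m$ therefore has value at least $-m-\tau(|g_0|+|h_0|)$, where $g_0,h_0$ are standard normal. By (6) and (15), $\Pr(\tilde m\le0)\le Ce^{-\beta^2}$.

Let $X^+$ consist of the first $d$ columns of $\tilde X$. Suppose that $\ker X$ contains no nonzero point of $\mathcal C_0$. Then the convex cone $X^+\mathcal C_0$ misses $(0,\dots,0,1)$. Hence $X^+\mathcal C$ lies in a half-space $\{\langle\tilde u,\cdot\rangle\ge0\}$.

Given $X^+$, the last column of $\tilde X$ lies in this half-space with probability $1/2$, and in that case $\tilde m\le0$. The supposition therefore has probability at most $2\Pr(\tilde m\le0)$. ∎

### A.2 Proof of Theorem 2

**Lemma 4.** *Let $(\mathcal K,\Gamma_\star)\in\mathfrak F(w)$, $w\ge1$, $n\ge Cw^2$ and $T=\mathcal C\cap\mathbb B$.*

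*(a) With probability at least $0.99$, $\sup_{A,B\in T}|\langle A,(X^TX/n-\oint f)B\rangle|\le1/9$.*

*(b) $\mathbb E\sup_{A\in T}\langle A,X^TE\rangle\le Cw(\sqrt n+\sqrt d)$.*

*(c) For fixed $A$ and $t>0$, $|\langle A,X^TE\rangle|\le C\|A\|_F(\sqrt{nt}+t)$ with probability at least $1-2e^{-t}$.*

*Part (iii).* We follow the recursion of [1]. Since $\|I-\frac14\oint f\|\le8/9$, the matrix form of (16) and Lemma 4(a) give
$$\|\Gamma_{k+1}-\Gamma_\star\|_F\le\frac{11}{12}\|\Gamma_k-\Gamma_\star\|_F+\frac1{4n}\sup_{A\in T}\langle A,X^TE\rangle.$$
Lemma 4(b) and Markov's inequality complete the proof.

*Part (i).* We use Le Cam's local entropy method. Let $\Theta=\{\Gamma:(\mathcal K,\Gamma)\in\mathfrak F(w)\}$ and $\epsilon=w/\sqrt n$. Let $\hat\Gamma$ minimize $L$ over a maximal $\epsilon$-separated subset $\mathcal N$ of $\Theta$.

For $\Gamma\in\Theta$, the set $\Theta\cap(\Gamma+r\mathbb B)$ has width at most $r(w+1)$. By Sudakov's inequality it is covered by $e^{Cw^2}$ balls of radius $r/2$ centered in $\Theta$. Iterating gives
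$$|\mathcal N\cap(\Gamma_\star+2^j\epsilon\mathbb B)|\le e^{C(j+2)w^2}\qquad(j\ge0).$$
By Lemma 4(c) and a union bound, with probability at least $0.99$, every $B\in\mathcal N$ satisfies
$$|\langle B-\Gamma_\star,X^TE\rangle|/n\le C\epsilon r\log(2+r/\epsilon),\qquad r=\|B-\Gamma_\star\|_F.$$
Compare $\hat\Gamma$ with a point of $\mathcal N$ within $\epsilon$ of $\Gamma_\star$, and use Lemma 4(a). For $r=\|\hat\Gamma-\Gamma_\star\|_F$ this gives $r^2/6\le C\epsilon^2+C\epsilon r\log(2+r/\epsilon)$. Hence $r\le C\epsilon$.

*Part (ii).* Let $k=\lfloor d/2\rfloor$. For a small absolute constant $c_0$, put
$$s=\frac{c_0w}{n\sqrt k},\qquad a=sk,\qquad b=\frac{sw\sqrt k}{30}.$$
Let $\Gamma_\star$ vanish outside the block in rows $1,\dots,k$ and columns $k+1,\dots,2k$. This block, $A$, has independent $N(0,s^2)$ entries. With $\|\cdot\|_*$ the nuclear norm, set
$$\mathcal K_0=\{\Gamma:\|\Gamma\|_*\le b\},\qquad\mathcal K=\operatorname{conv}(\mathcal K_0\cup\{\pm\Gamma_\star\}).$$

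*The pair is admissible.* With probability at least $0.99$, we have $a/2\le\|A\|_F\le2a$ and $\|A\|\le3s\sqrt k\le1/2$. Also $b\le a/4$. On this event $\Gamma_\star$ is a boundary point of the symmetric convex body $\mathcal K$, so we may take $\mathcal R$ to be the gauge of $\mathcal K$.

Every unit vector of $\mathcal C$ equals $t(B-\Gamma_\star)$ for some $B\in\mathcal K_0$ and $0<t\le4/a$. Thus
$$\omega(\mathcal C\cap\mathbb S)\le(4/a)(2b\sqrt d+2a)\le w/2+8\le w.$$

*The posterior.* Let $z_t$ and $y_t$ be the first two blocks of $k$ coordinates of $x_t$. The $z_t$ are independent standard Gaussian vectors, and $y_t$ equals $A^Tz_{t-1}$ plus independent standard noise.

Let $\mathcal F$ be generated by the trajectory, $z_{-1}$ and the algorithm's randomness. Let $Z$ and $Y'$ have rows $z_{t-1}^T$ and $y_t^T$ for $0\le t\le n$. Given $\mathcal F$, the columns of $A$ are independent and Gaussian with covariance $\Xi=(s^{-2}I+Z^TZ)^{-1}\preceq s^2I$. The conditional mean is $\bar A=\Xi Z^TY'$. We have
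$$\mathbb E\|\bar A\|_*\le s^2\,\mathbb E\|Z\|_F\|Y'\|_F\le3s^2nk=90c_0b,\qquad s^2\,\mathbb E\|Z\|_F^2\le2c_0^2.$$
So for small $c_0$, with probability at least $0.99$,
$$\|\bar A\|_*\le b/2\quad\text{and}\quad\Xi\succeq s^2I/2.\tag{17}$$

*The projections reveal nothing.* Run the algorithm with $\mathcal P_{\mathcal K_0}$ in place of $\mathcal P_{\mathcal K}$. Its queries $B_j$ and its output $\hat\Gamma^0$ are then $\mathcal F$-measurable. Put $N_j=B_j-\mathcal P_{\mathcal K_0}B_j$, so that
$$\langle N_j,\mathcal P_{\mathcal K_0}B_j\rangle=\max_{B\in\mathcal K_0}\langle N_j,B\rangle=b\|N_j\|.$$
If $|\langle N_j,\Gamma_\star\rangle|\le b\|N_j\|$, the variational inequality shows that $\mathcal P_{\mathcal K}B_j=\mathcal P_{\mathcal K_0}B_j$.

Condition on $\mathcal F$ and assume (17). Then $\langle N_j,\Gamma_\star\rangle$ is Gaussian, with mean at most $b\|N_j\|/2$ in absolute value. Its standard deviation is at most $s\sqrt k\|N_j\|=30b\|N_j\|/w$. The real and modified runs therefore coincide, except with probability $2q\,e^{-w^2/7200}\le0.01$.

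Finally, (17) and Anderson's inequality give
$$\Pr(\|\hat\Gamma^0-\Gamma_\star\|_F\le a/2\mid\mathcal F)\le\Pr(\chi^2_{k^2}\le k^2/2)\le0.01.$$
So with probability at least $0.9$, the pair is admissible and the real run has error at least $a/2\ge cw\sqrt d/n$. Averaging over $A$ yields a fixed admissible pair with this property. ∎

## B Proof of the corollary

Let $f_a(\theta)=(1-a^2)/|1-ae^{i\theta}|^2$, and let $S$ be the support. The matrices $\oint pf$ and $\oint rf$ are diagonal. Each takes one value on $S$ and one off $S$, with ratio in $[1/\kappa,\kappa]$. Conic duality and homogeneity give
$$D\Big(\oint pf,\oint rf\Big)=\frac{\oint pf_b}{\oint rf_a}\ \mathbb E\min_{t\ge0}\Big\{\|g_S-t\mathbf 1\|^2+\vartheta\sum_{j\notin S}(|g_j|-t)_+^2\Big\}.$$
Here $\vartheta\in[1/\kappa,\kappa]$. The $g_j$ are independent centered Gaussians, with variance $1$ off $S$ and at most $\kappa$ on $S$.

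Let $t_0^2=2\log(d/s)$. Choosing $t=t_0$ bounds the expectation by $st_0^2+C\kappa s$. For the lower bound, fix $\epsilon\in(0,1)$.

- If $t\ge(1-\epsilon)t_0$, the first term is at least $((1-\epsilon)t_0\sqrt s-\|g_S\|)_+^2$, and $\|g_S\|=O_P(\sqrt s)$.
- If $t<(1-\epsilon)t_0$, the sum is at least the number of $j\notin S$ with $|g_j|\ge(1-\epsilon)t_0+1$. This binomial variable eventually has mean at least $s(d/s)^\epsilon$, so it exceeds $\kappa st_0^2$ with probability tending to one.

The expectation is thus $(1+o(1))st_0^2$, uniformly in $p$ and $r$. By Cauchy–Schwarz,
$$\inf_r\oint rf_a\oint\frac pr=\Big(\oint\sqrt{pf_a}\Big)^2,\qquad\sup_p\frac{(\oint\sqrt{pf_a})^2}{\oint pf_b}=\oint\frac{f_a}{f_b}=\frac{1+b^2-2ab}{1-b^2}.$$
Substituting into (5) gives (9). ∎

## C Proof of auxiliary lemmas

### C.1 Proof of Lemma 1

For the model (1), $f^{-1}$ is a trigonometric polynomial of degree one. Its coefficients have norm at most $1/\kappa_{\min}$, so $\|f'\|\le2\kappa_{\max}^2/\kappa_{\min}$. The Fejér kernel $K_n$ satisfies $\oint|\theta|K_n\le C\log(n+1)/n$. Together with the trivial bound $K_n*f\preceq\kappa f$, this gives $K_n*f\preceq(1+\epsilon_n)f$.

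Let $\phi_\theta=(e^{it\theta})_{t=1}^n$ and $T_p=\oint p\,\phi_\theta\phi_\theta^*$. Direct expansion gives
$$\mathcal T(P)=\oint(\phi_\theta^*P\phi_\theta)f,\qquad\mathcal T(T_p)=n\oint p\,(K_n*f)\preceq n(1+\epsilon_n)\oint pf.$$

Given $p$, choose $P=T_p$. For any $R$, put $r=\phi_\theta^*R\phi_\theta$. Then $\mathcal T(R)=\oint rf$, and Cauchy–Schwarz gives $\operatorname{tr}(PR^{-1})\ge n^2\oint p/r$. Hence $\delta_n\le(1+\epsilon_n)\delta$.

Conversely, given $P$, put $p=\phi_\theta^*P\phi_\theta$. For any $r$, choose $R=T_{1/r}^{-1}$, so that $\operatorname{tr}(PR^{-1})=\oint p/r$. Since $\left(\begin{smallmatrix}T_r&I\\I&T_{1/r}\end{smallmatrix}\right)\succeq0$, we have $R\preceq T_r$. Hence $\delta_n\ge\delta/(1+\epsilon_n)$. ∎

### C.2 Proof of Lemma 2

In this subsection we drop the subscript $Z$ from $\mathcal S$, $\mathcal T$ and $\Upsilon$.

**Step 1: the saddle point.** Take a probability space generated by $g$, $h$, copies $Z_1,Z_2,\dots$ of $Z$, and a uniform variable, all independent. Let $(\chi_j)$ be an orthonormal basis of its $L^2$ space. For square-integrable random vectors $v$ and $u$, set
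$$h(v)=\tau h+\sum_jZ_j\mathbb E[\chi_jv],\qquad g(u)=\tau g+\sum_jZ_j^T\mathbb E[\chi_ju].$$
By Parseval's identity, these are centered Gaussian with covariances $\tau^2I+\mathcal S(\mathbb Evv^T)$ and $\tau^2I+\mathcal T(\mathbb Euu^T)$.

The functional $\mathcal L(v,u)=\mathbb E\langle u,h(v)\rangle+\mathbb E\langle g(u),v\rangle$ is continuous and affine in each variable. The random vectors with laws in $\mathfrak P(\mathcal C)$ form a weakly compact convex set, and likewise for $\mathcal C'$. The minimax theorem gives a saddle point $(v_\star,u_\star)$, with laws $\mu_\star,\nu_\star$ and value $\Psi_\star$.

Given $\mu$, use the uniform variable to realize $v\sim\mu$ optimally coupled with $-g(u_\star)$. Then $\Psi(\mu,\nu_\star)\ge\mathcal L(v,u_\star)\ge\Psi_\star$. Symmetrically, $\Psi(\mu_\star,\nu)\le\Psi_\star$ for every $\nu$. Thus $(\mu_\star,\nu_\star)$ is a saddle point of $\Psi$.

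It now suffices to prove $\mathbb Em\ge\Psi_\star-C(w\sqrt\ell/\tau)^{1/2}$. Indeed, $-m$ has the form (13) with matrix $-Z^T$ and the cones exchanged, and its saddle value is $-\Psi_\star$. Put $P=Q_{\nu_\star}$.

**Step 2: from second moments to the ball.** We claim that for $b\sim N(0,H)$, $\|H\|\le2$ and $M\succeq0$,
$$\mathbb E\max_{u\in U}\{\langle b,u\rangle-\tfrac12u^TMu\}+\tfrac12\operatorname{tr}(MP)\ge W(\nu_\star,H)-C\sqrt w.\tag{18}$$

For $r\ge0$, let $y_r=\max_{u\in U}\{\langle b,u\rangle-\frac r2u^TMu\}$. It is continuous and nonincreasing in $r$. Its variance is at most $2$, and its mean lies in $[0,\sqrt2w]$. Choose the at most $Cw$ values of $r$, starting from $0$, at which the mean has dropped by successive integers. Monotonicity then shows that $\eta=\sup_r(y_r-\mathbb Ey_r)_+$ satisfies $\mathbb E\eta^2\le Cw$.

The function $\varphi(r)=r\,\mathbb Ey_r$ is the expected maximum of $\langle b,u\rangle-\frac12u^TMu$ over $\mathcal C'\cap r\mathbb B$. It is therefore concave and nondecreasing. For $u\sim\nu_\star$ coupled in any way with $b$,
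$$\mathbb E\langle b,u\rangle-\tfrac12\operatorname{tr}(MP)\le\mathbb E\varphi(\|u\|)+\mathbb E[\|u\|\eta]\le\varphi(1)+C\sqrt w.$$
This proves (18).

**Step 3: a differential identity.** Fix $\lambda>0$. For $\Lambda,M\succeq0$, let
$$\Phi=\min_{v\in V}\max_{u\in U}\{\langle u,Av\rangle+\langle a,v\rangle+\langle b,u\rangle+\tfrac12v^T(\lambda I+\Lambda)v-\tfrac12u^T(\lambda I+M)u\}.$$
From now on $(v,u)$ denotes its unique saddle point. Adding the optimality conditions at two parameter values shows that $(v,u)$ is $C/\lambda$-Lipschitz in $(A,a,b,\Lambda,M)$. When only $(a,b)$ changes, it also gives
$$\lambda(\|v-v'\|^2+\|u-u'\|^2)\le\langle b-b',u-u'\rangle-\langle a-a',v-v'\rangle.\tag{19}$$

Thus $\Phi$ is continuously differentiable, with gradient $(v,u)$ in $(a,b)$. Its Hessian in $(a,b)$ exists almost everywhere, and we write it as $\left(\begin{smallmatrix}-J_v&J\\J^T&J_u\end{smallmatrix}\right)$. By (19), $0\preceq J_u,J_v\preceq I/\lambda$ and $\lambda\|J\|_F^2\le\operatorname{tr}J_u$.

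Let $\mathcal G(t,\Sigma,H,\Lambda,M)=\mathbb E\Phi$, where $A=\sqrt tZ$, $a\sim N(0,\tau^2I+\Sigma)$ and $b\sim N(0,\tau^2I+H)$ are independent. Here $0\le t\le1$ and $0\preceq\Sigma,H\preceq I$. This function is continuous, concave in $\Lambda$, and continuously differentiable for $t>0$. With $Q_v=\mathbb Evv^T$ and $Q_u=\mathbb Euu^T$,
$$2\nabla_\Lambda\mathcal G=Q_v,\quad2\nabla_M\mathcal G=-Q_u,\quad2\nabla_\Sigma\mathcal G=-\mathbb EJ_v,\quad2\nabla_H\mathcal G=\mathbb EJ_u.\tag{20}$$
We claim that
$$\big|2\partial_t\mathcal G-\langle\mathcal S(Q_v),\mathbb EJ_u\rangle+\langle\mathcal T(Q_u),\mathbb EJ_v\rangle\big|\le\mathcal E:=C\Big(1+\frac{w\sqrt\ell}{\lambda\tau}\Big).\tag{21}$$

Write $Z=\sum_k\zeta_kA_k$ with independent standard normal $\zeta_k$. By the optimality conditions and the Lipschitz bound, adding $\epsilon A_k$ to $A$ moves $(v,u)$ as adding $\epsilon(A_k^Tu,A_kv)$ to $(a,b)$ does, up to $O(\epsilon^2)$. Gaussian integration by parts in $\partial_t\mathcal G=\mathbb E\langle u,Zv\rangle/(2\sqrt t)$ therefore gives
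$$2\partial_t\mathcal G=\mathbb E\Big[\langle\mathcal S(vv^T),J_u\rangle-\langle\mathcal T(uu^T),J_v\rangle+2\Big\langle J,\sum_kA_k^Tu\,(A_kv)^T\Big\rangle\Big].\tag{22}$$

*The last term.* The entries of the sum are those of $\Upsilon^\sharp(u\otimes v)$, so its Frobenius norm is at most $1$. Write $b$ as $\tau h$ plus an independent vector. Integration by parts gives $\tau\,\mathbb E\operatorname{tr}J_u=\mathbb E\langle h,u\rangle\le w$. The term is thus at most $2(w/(\lambda\tau))^{1/2}$ in absolute value.

*The middle term.* Let $\xi=\|\mathcal T(uu^T)-\mathcal T(Q_u)\|$. For fixed $z\in\mathbb B$, put $B_s=\mathcal T(z\mathbf e_s^T)$, where the $\mathbf e_s$ are the coordinate vectors of $\mathbb R^n$. Then
$$[B_1,\dots,B_n]=(z\otimes I)^T\Upsilon,\qquad[B_1^T,\dots,B_n^T]=(z\otimes I)^T\Upsilon^\sharp.$$
Both block rows have norm at most $1$. For standard Gaussian $h'$, the matrix Gaussian series bound [18] gives $\Pr(\|\sum_sh'_sB_s\|\ge y)\le2d\,e^{-y^2/2}$. Hence $\mathbb E\|\mathcal T(zh'^T)\|^2\le C\ell$.

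The Maurey–Pisier inequality [19] states that, for a Lipschitz map $\psi$ into a normed space and independent standard Gaussian vectors $\zeta,\zeta'$,
$$\mathbb E\|\psi(\zeta)-\mathbb E\psi\|^2\le(\pi/2)^2\,\mathbb E\|\psi'(\zeta)\zeta'\|^2.$$
Apply it to $\mathcal T(uu^T)$. The derivative is $\mathcal T(u\dot u^T+\dot uu^T)$, where $\dot u$ is conditionally Gaussian with covariance at most $(C/\lambda)^2I$. Enlarging this covariance only increases the expectation, so $\mathbb E\xi^2\le C\ell/\lambda^2$.

Write $a$ as $\tau g$ plus an independent vector, and note that $\xi$ is $C/\lambda$-Lipschitz in $a$. Integration by parts and Cauchy–Schwarz give
$$\mathbb E[\xi\operatorname{tr}J_v]=-\tau^{-1}\mathbb E[\xi\langle g,v\rangle]+\mathbb E\langle\nabla_a\xi,v\rangle\le\frac{Cw\sqrt\ell}{\lambda\tau}.$$
Since $J_v\succeq0$, this bounds the cost of replacing $uu^T$ by $Q_u$ in (22). The first term of (22) is treated symmetrically, and (21) follows.

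**Step 4: interpolation.** Fix $\epsilon>0$. For $M\succeq0$ and $Q\succeq0$ with $\operatorname{tr}Q\le1$, define
$$\begin{aligned}\mathcal H(t,Q,M)=\max_{\Lambda\succeq0}\Big\{&\mathcal G\big(t,(1-t)\mathcal T(P),(1-t)\mathcal S(Q),\Lambda,M\big)\\&-\tfrac12\langle\Lambda,Q\rangle-\tfrac\epsilon4\|\Lambda\|_F^2\Big\}+\tfrac12\langle M,P+\epsilon I\rangle.\end{aligned}$$
The maximizer is unique and uniformly bounded. By Danskin's theorem, for $t>0$ we may differentiate $\mathcal H$ with $\Lambda$ held fixed. The maximizer satisfies
$$Q_v\preceq Q+\epsilon\Lambda,\qquad\langle\Lambda,Q_v-Q\rangle=\epsilon\|\Lambda\|_F^2.\tag{23}$$

Let $\mathcal E'=\mathcal E+\epsilon nd/\lambda$ and $t_1<1$. Minimize $\mathcal H+t\mathcal E'$ over $t\in[0,t_1]$, $Q$ and $M$. A minimizer exists, because (18) gives $\mathcal H\ge\frac\epsilon2\operatorname{tr}M-\text{const}$.

Suppose that it has $t>0$. Optimality in $M$ gives $Q_u\preceq P+\epsilon I$. Optimality in $Q$, in the feasible direction $Q_v-Q$, together with (23) gives
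$$(1-t)\langle\mathcal S(Q_v-Q),\mathbb EJ_u\rangle\ge\langle\Lambda,Q_v-Q\rangle\ge0.$$
By (20) and (21),
$$2\partial_t\mathcal H\ge\langle\mathcal S(Q_v-Q),\mathbb EJ_u\rangle+\langle\mathcal T(P-Q_u),\mathbb EJ_v\rangle-\mathcal E\ge-\mathcal E'.$$
Decreasing $t$ would then lower $\mathcal H+t\mathcal E'$, a contradiction. So the minimizer has $t=0$. Letting $t_1\to1$, we obtain for all $Q$ and $M$
$$\min\mathcal H(0,\cdot,\cdot)\le\mathcal H(1,Q,M)+\mathcal E'.\tag{24}$$

*The endpoint $t=1$.* Take $M=0$, and let $Q$ be the value of $Q_v$ at $\Lambda=0$. By concavity, $\Lambda=0$ is then the maximizer. Hence $\mathcal H(1,Q,0)\le\mathbb Em+\lambda/2$.

*The endpoint $t=0$.* The problems in $u$ and $v$ now separate. Let $\mu$ be the law of $v$. By (18) and (23),
$$\mathcal H(0,Q,M)\ge W(\nu_\star,\tau^2I+\mathcal S(Q))-W(\mu,\tau^2I+\mathcal T(P))+\tfrac\epsilon4\|\Lambda\|_F^2-\tfrac\lambda2-C\sqrt w.$$
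Cauchy–Schwarz gives $W(\nu_\star,H+H')\le W(\nu_\star,H)+(\operatorname{tr}H')^{1/2}$ for $H'\succeq0$. Since $Q_\mu\preceq Q+\epsilon\Lambda$, it follows that
$$\mathcal H(0,Q,M)\ge\Psi(\mu,\nu_\star)+\inf_{y\ge0}\Big\{\frac{y^2}{4\epsilon}-(n\sqrt d\,y)^{1/2}\Big\}-\tfrac\lambda2-C\sqrt w.$$

Here $\Psi(\mu,\nu_\star)\ge\Psi_\star$, and the infimum tends to $0$ as $\epsilon\to0$. So (24) yields $\mathbb Em\ge\Psi_\star-\lambda-C\sqrt w-\mathcal E$. Choosing $\lambda=(w\sqrt\ell/\tau)^{1/2}$ completes the proof. ∎

### C.3 Proof of Lemma 3

Let $\rho=\sqrt{\delta_n/n}$. For $Q\succeq0$ with $\operatorname{tr}Q\le1$, the matrix $\tau^2I+\mathcal S_Z(Q)$ dominates both $\tau^2I$ and $\mathcal S(Q)$. It equals $\mathcal S(Q)$ when $\operatorname{tr}Q=1$. The same holds for $\mathcal T$.

*Case $\rho<1$.* Fix $\rho'\in(\rho,1)$. Choose $P$ of trace one for which the supremum in (10) is at most $\rho'^2$. By (11), $\operatorname{tr}P^{1/2}\ge\rho\sqrt n/(\kappa\rho')$.

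For every $\mu$ and $R$, the definition (4) gives
$$2W(\mu,\mathcal T(P))\le\operatorname{tr}(R\,\mathcal S(Q_\mu))+\rho'^2\operatorname{tr}(PR^{-1}).$$
Hence $W(\mu,\mathcal T(P))\le\rho'F(\mathcal S(Q_\mu),P)$. With $\nu=N(0,P)$, the equality case of (12) gives
$$\Psi(\mu,\nu)\ge(1-\rho')F(\tau^2I+\mathcal S_Z(Q_\mu),P)\ge(1-\rho')\,\tau\operatorname{tr}P^{1/2}.$$
Let $\rho'\downarrow\rho$.

*Case $\rho>1$.* Fix $\rho'\in(1,\rho)$ and any $\nu$. Put $P=Q_\nu$ and $y=\operatorname{tr}P^{1/2}$.

If $y<\sqrt n/\kappa$, let $\mu$ be the law of $\mathcal P_{\mathcal C}g/\sqrt{\delta(\mathcal C)}$ for standard Gaussian $g$. By (11) and (12),
$$\Psi(\mu,\nu)\le y-\tau\sqrt{\delta(\mathcal C)}\le-(\rho-1)\sqrt n/\kappa.$$

Otherwise, choose $R$ with $D:=D(\mathcal T(P),\mathcal T(R))\ge\rho'^2\operatorname{tr}(PR^{-1})$. Let $\mu$ be the law of the maximizer $v$ in (4). Optimality along the ray through $v$ gives $D=\mathbb E\langle g,v\rangle=\operatorname{tr}(R\,\mathcal S(Q_\mu))$. Therefore
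$$F(\mathcal S(Q_\mu),P)\le\sqrt{D\operatorname{tr}(PR^{-1})}\le D/\rho'\le W(\mu,\mathcal T(P))/\rho'.$$
The outer inequality is preserved when $v$ is rescaled so that $\operatorname{tr}Q_\mu=1$. Then
$$\Psi(\mu,\nu)\le-(\rho'-1)F(\mathcal S(Q_\mu),P)\le-(\rho'-1)\tau y\le-(\rho'-1)\tau\sqrt n/\kappa.$$
Take $\nu=\nu_\star$ and let $\rho'\uparrow\rho$. ∎

### C.4 Proof of Lemma 4

Note that $\omega(T)\le w+1$.

(a) Let $\zeta$ be standard Gaussian. For a set of matrices $M$ with Frobenius radius $r_F$ and spectral-norm radius $r$, the chaos bound of [20, Theorem 3.1] gives
$$\mathbb E\sup_M\big|\|M\zeta\|^2-\mathbb E\|M\zeta\|^2\big|\le C(\gamma_2^2+r_F\gamma_2+r_Fr).$$
Here $\gamma_2$ is Talagrand's functional of the set in the spectral norm.

Take $M=n^{-1/2}(I\otimes A^T)\Upsilon^{1/2}$, with $A\in T+T$ and then with $A\in T-T$. We have $r_F\le4$ and $r\le4/\sqrt n$. The majorizing measure theorem gives $\gamma_2\le Cw/\sqrt n$. Polarization and Markov's inequality prove (a).

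(b) The sum $\langle A,X^TE\rangle=\sum_t\langle A^Tx_{t-1},e_t\rangle$ is a quadratic form with no diagonal terms in the independent Gaussians generating $x_0,e_1,\dots,e_n$. By decoupling [21, Theorem 8.11], its expected supremum is at most four times the one obtained when $E$ is replaced by an independent copy. By the Sudakov–Fernique inequality, this is at most $4\,\omega(T)\,\mathbb E\|X\|$. Finally, $\mathbb E\|X\|\le2(\sqrt n+\sqrt d)$.

(c) The same quadratic form is centered. Its matrix has Frobenius norm at most $2\sqrt n\|A\|_F$ and spectral norm at most $2\|A\|_F$. The Hanson–Wright inequality gives the claim. ∎
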